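# A random gap exponent at the quantum SAT-UNSAT transition of the linearized perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy gap of the quantum linearized perceptron with $N$ variables and $M$ Gaussian constraints, imposing the spherical constraint exactly rather than on average. We prove two asymptotically exact formulas for the gap of a particle on a sphere in a quadratic potential, one for the spin-glass phase and one for the paramagnetic phase. Under explicit conditions on the couplings, both hold uniformly in the dimension. We then fix $M-N$, set $\hbar=\pi\theta/\log N$, and show that the gap closes as a power of $N$. For $\theta\ge1$, the exponent is $1/\theta$. For $\theta<1$ and $M\ge N-1$, the exponent remains random as $N\to\infty$ and is set by the lowest spacing of the Wishart spectrum. For $M=N-1$, it has a shifted Rayleigh law.

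## I. Introduction

A random constraint satisfaction problem loses its solutions when the number $\alpha=M/N$ of constraints per variable crosses a threshold. For continuous variables, this SAT-UNSAT transition is a mean-field model of jamming [1]. Quantum fluctuations near it have been studied for the perceptron by a semiclassical expansion [2] and by Monte Carlo sampling [3].

Ikeda [4] considered the linearized perceptron, whose constraints are linear equations on a sphere. He imposed the spherical constraint by a Lagrange multiplier, which reduces the quantum model to independent oscillators. He found a spin-glass phase for $\alpha>1$ and $\hbar<\hbar_c(\alpha)$, where $\hbar_c$ vanishes only as $1/|\log(\alpha-1)|$ at the threshold.

A finite system cannot resolve $\alpha-1$ below $1/N$. The logarithm therefore suggests that a system at the threshold still has a quantum transition, at $\hbar$ of order $1/\log N$. What is its energy gap? Independent oscillators cannot answer this, because they omit the tunnelling between a configuration $\boldsymbol x$ and its opposite $-\boldsymbol x$.

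With the exact constraint, the system is the quantum Neumann model. Its Schrödinger equation separates [5], and its spectrum has been studied semiclassically and numerically at fixed $N$ [6–8]. The general theory of double wells [9,10] also concerns fixed dimension. Estimates uniform in the dimension exist for a different system, coupled diffusions at small noise [11]. In the classical spherical spin glass, the lowest eigenvalue spacing is known to govern the late dynamics [12]. We know of no earlier asymptotic formula for the splitting of the Neumann model when $N\to\infty$ and zero-point fluctuations carry a finite fraction of the norm.

In this work, we prove such a formula, including its prefactor, together with a formula for the paramagnetic gap. For Gaussian constraints, fixed $M-N$ and $\hbar=\pi\theta/\log N$ with fixed $\theta>0$, we deduce that the gap $\Delta$ satisfies

$$
-\frac{\log\Delta}{\log N}\ \Longrightarrow\ z=
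\begin{cases}
1/\theta, & \theta\ge1,\\[1mm]
1+\dfrac{2(1-\theta)}{\pi\theta}\sqrt{b_2-b_1}, & \theta<1.
\end{cases}
\tag{1}
$$

Here $\Longrightarrow$ denotes convergence in law, and $b_1\le b_2$ are the limits of the two lowest Wishart eigenvalues multiplied by $N^2$.

Sec. II defines the model and establishes some exact properties. Secs. III and IV treat the spin-glass and paramagnetic phases for deterministic couplings. Sec. V applies the results to random constraints and proves Eq. (1). Sec. VI gives a summary and lists open points.

## II. Quantum model

Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^M\in\mathbb R^N$ have independent standard Gaussian entries. The problem is to find $\boldsymbol x$ with $\boldsymbol x\cdot\boldsymbol x=N$ and $\boldsymbol x\cdot\boldsymbol\xi^\nu=0$ for every $\nu$. Almost surely, it is satisfiable exactly when $M\le N-1$. We consider

$$
H=-\frac{\hbar^2}{2}\nabla^2+\frac12\boldsymbol x\cdot W\boldsymbol x,
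\qquad W_{ij}=\frac1N\sum_\nu\xi_i^\nu\xi_j^\nu,
$$

where $\nabla^2$ is the Laplace–Beltrami operator of the sphere. The gap $\Delta$ is the difference between the two lowest eigenvalues of $H$.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $W$. Rotating and rescaling to the unit sphere gives

$$
\Delta=\frac{\hbar^2}{2N}G,\qquad K=-\nabla^2+V,\qquad V=\sum_k a_ky_k^2,\qquad a_k=\frac{N^2(\lambda_k-\lambda_1)}{\hbar^2},
\tag{2}
$$

where $G$ is the gap of $K$. Until Sec. V, the couplings are deterministic and $N\ge3$. Unless stated otherwise, $0=a_1<a_2<\dots<a_N$.

We recall the separation of variables [5,7]. Let $t_j\in[a_j,a_{j+1}]$, $1\le j\le N-1$, be the zeros of $\sum_k y_k^2/(t-a_k)$. Put $P(t)=\prod_k(t-a_k)$ and $T(t)=\prod_j(t-t_j)$. Then $V=\sum_k a_k-\sum_jt_j$, the volume density is proportional to $\prod_{i<j}(t_j-t_i)\prod_j|P(t_j)|^{-1/2}$, and

$$
\nabla^2=-4\sum_j\frac{P(t_j)}{T'(t_j)}\left[\partial_j^2+U(t_j)\partial_j\right],
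\qquad U(t)=\sum_k\frac1{2(t-a_k)}.
\tag{3}
$$

There is an eigenbasis of $K$ whose members have definite parity in each $y_k$ and equal $\prod_j\Psi(t_j)$ on the positive orthant. If $S$ is the set of odd coordinates, then $\Psi$ is $\prod_{k\in S}|t-a_k|^{1/2}$ times a real entire function that vanishes at no $a_k$. It solves

$$
\Psi''+U\Psi'=\tfrac14R\Psi,\qquad R(t)=\sum_k\frac{f_k}{t-a_k}=\frac1t+\frac E{t^2}+O(t^{-3}),
\tag{4}
$$

where $E$ is the energy and the $f_k$ are separation constants.

If $a_k$ has multiplicity $n_k$, then Eq. (3) holds on functions that are radial in each block, with $U=\sum_k n_k/[2(t-a_k)]$. In either case, an entire solution of Eq. (4) gives an eigenfunction of energy $E$. Indeed, $\prod_j\Psi(t_j)$ is analytic in the coefficients of $T$, hence smooth, and the residue theorem gives $-\sum_jP(t_j)R(t_j)/T'(t_j)=V-E$.

We use the index $0$ for the ground state and the index $1$ for the lowest state odd in $y_1$. The latter is the Dirichlet ground state of a hemisphere. Thus $\Psi_0$ and $\Psi_1/\sqrt t$ are entire, and we take them positive on $[0,a_N]$.

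**Lemma 1.** *The gap is $G=E_1-E_0$.*

*Proof.* Take an excited basis state of energy $E$. Let $Z$ be the set of zeros of $\Psi$ in $(0,a_N)$ other than the $a_k$. Then $\ell=|S|+2|Z|\ge1$. Write

$$
\Psi=\Phi\prod_{k\in S}|t-a_k|^{1/2}\prod_{r\in Z}(t-r),
$$

and let $\Theta$ be the logarithmic derivative of $\Psi/\Phi$. The entire function $\Phi$ solves Eq. (4) with $U+2\Theta$ and $R-4(\Theta'+\Theta^2+U\Theta)$ in place of $U$ and $R$. The double poles cancel, and the new energy is $E-\ell(\ell+N-2)$.

This is the equation of a model with $2\ell$ extra coordinates: two with coupling $a_k$ for each $k\in S$, and four with coupling $r$ for each $r\in Z$. Since $\Phi$ has no zero in $[0,a_N]$, it gives the ground state of that model.

Now lower all the extra couplings to zero. The resulting ground state $\hat\psi$ has energy $\hat E\le E-\ell(\ell+N-2)$ and is radial in the $(2\ell+1)$-dimensional block of zero couplings. Call the radius of this block $y_1$. On the hemisphere $y_1>0$, the function $y_1^\ell\hat\psi$ is a Dirichlet eigenfunction of $K+\ell(\ell-1)/y_1^2$ with eigenvalue $\hat E+\ell(\ell+N-2)$. The added potential is nonnegative, so this eigenvalue is at least $E_1$. Hence $E\ge E_1$. ∎

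In the variable $s=\sqrt t$, Eq. (4) becomes

$$
\partial_s^2\Psi+B\,\partial_s\Psi=tR\,\Psi,\qquad B=\sum_{k\ge2}\frac{s}{s^2-a_k}.
\tag{5}
$$

The next lemma adapts the electrostatic argument of Stieltjes [13].

**Lemma 2.** *Each of $\Psi_0$ and $\Psi_1/\sqrt t$ is a positive multiple of a product $\prod_n(1-t/r_n)$ with all $r_n<0$. Moreover, $\partial_s\log\Psi_i\to1$ as $s\to\infty$, uniformly in closed subsectors of $\operatorname{Re}s>0$.*

*Proof.* In each closed quadrant, Eq. (5) has a basis of solutions asymptotic to $s^{-(N-1)/2}e^{\pm s}$, and these asymptotics can be differentiated [14]. The function $\Psi_i$ is entire in $s$ and is even or odd. If it were the solution that decays at $+\infty$, it would tend to zero in every direction, contradicting Liouville's theorem. This proves the second claim.

It also follows that $\Phi=\Psi_0$ or $\Psi_1/\sqrt t$ has order $1/2$ in $t$, and has finitely many zeros in any closed sector avoiding the negative axis. Hadamard's theorem gives the product. At a zero $r$, the differential equation reads

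$$
\sum_{r_n\ne r}\frac2{r-r_n}+\sum_k\frac{n_k}{2(r-a_k)}=0,
\tag{6}
$$

where $n_1\in\{1,3\}$ and the other $n_k$ equal one.

Suppose that some zero lies outside $(-\infty,a_N]$. For a suitable $|\varphi|<\pi/2$, the function $\operatorname{Re}(e^{-i\varphi}r)$ then attains a maximum over the zeros that exceeds $a_N\cos\varphi$. Multiply Eq. (6) at the maximizer by $e^{i\varphi}$. Its real part is strictly positive, which is a contradiction. Finally, $\Phi$ has no zero in $[0,a_N]$. ∎

Call a real rational function *admissible* if it vanishes at infinity and has at most simple poles, all among $a_2,\dots,a_N$. The following form of barycentric interpolation makes our estimates independent of $N$.

**Lemma 3.** *Let $D$ be admissible, and let $\tau_j\in(a_j,a_{j+1})$ for $1\le j\le N-1$. There are $c_j>0$ such that*

$$
D(t)=\frac{\sum_j c_jD(\tau_j)/(\tau_j-t)}{1+\sum_jc_j/(\tau_j-t)}.
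\tag{7}
$$

*In particular, $|D(t)|\le\sqrt2\max_j|D(\tau_j)|$ for $\operatorname{Re}t\le a_1$, and $\lim_{t\to\infty}tD(t)=-\sum_jc_jD(\tau_j)$.*

*Proof.* By interlacing, $X=\prod_j(t-a_{j+1})/(t-\tau_j)$ equals $1+\sum_jc_j/(\tau_j-t)$ with $c_j>0$. The numerator in Eq. (7) is the partial fraction expansion of $DX$. For $\operatorname{Re}t\le a_1$, all terms of the denominator lie in one quadrant, which gives the bound. ∎

We obtain the points $\tau_j$ from the mean value theorem, as in the sign counting of Ref. [8]. As a first example, the Wronskian $Y=|P|^{1/2}(\Psi_1'\Psi_0-\Psi_0'\Psi_1)$ vanishes at $a_2,\dots,a_N$ and satisfies

$$
Y'=\tfrac14|P|^{1/2}\Psi_0\Psi_1(R_1-R_0).
$$

Hence $R_1-R_0$ has a zero $\tau_j\in(a_j,a_{j+1})$ for each $j\ge2$. Counting degrees gives

$$
t(R_1-R_0)=\frac{G\,\Pi(t)}{t-a_2},\qquad \Pi(t)=\prod_{j=2}^{N-1}\frac{t-\tau_j}{t-a_{j+1}}.
\tag{8}
$$

**Lemma 4.** *The gap of $-\nabla^2+gV$ is nonincreasing in $g>0$.*

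*Proof.* By Eq. (8), $Y'<0$ on $(0,a_2)$. On every later interval, $Y'$ is first positive and then negative. Thus $Y\ge0$, and $\Psi_1/\Psi_0$ is increasing on $[0,a_N]$.

The ground-state density of $(t_j)$ is log-supermodular, since $\partial_i\partial_j\log(t_j-t_i)>0$. The density of state $1$ differs from it by an increasing factor, while $V$ is decreasing. The FKG inequality [15] gives $\langle V\rangle_1\le\langle V\rangle_0$. This holds for all couplings, so the Hellmann–Feynman formula proves the claim. ∎

Lemmas 1 and 4 extend to coinciding couplings by continuity.

## III. Spin-glass phase

Define

$$
\omega_k=\sqrt{a_k},\qquad q=1-\sum_{k\ge2}\frac1{2\omega_k},\qquad \sigma=\sum_{k\ge2}\frac1{\omega_k^2}.
$$

The quantity $q$ is the condensed fraction used as the order parameter in Ref. [4].

**Theorem 1.** *Consider any sequence of couplings $0=a_1<\dots<a_N$, with $N\ge3$ allowed to vary, such that*

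$$
\liminf q>0,\qquad \liminf\omega_3/\omega_2>1,\qquad \omega_2\sigma\to0.
\tag{9}
$$

*Then*

$$
G=(1+o(1))\,16\sqrt{\frac q\pi}\;\omega_2^{3/2}e^{-2\omega_2}\prod_{k\ge3}\sqrt{\frac{\omega_k+\omega_2}{\omega_k-\omega_2}}.
\tag{10}
$$

*In particular, $\log G=-(2+o(1))\,q\omega_2$.*

At fixed $N$, one has $q\to1$, and Eq. (10) has the usual one-instanton form. Without the product, it is then the splitting of the Mathieu equation [16]. When $N\to\infty$, the product changes the leading exponent, and all higher corrections combine into the factor $\sqrt q$.

*Proof.* We may pass to a subsequence along which $q$ converges. Since $\sigma\ge\omega_2^{-2}$, we have $\omega_2\to\infty$ and $\sigma\to0$. Constants depend only on the two lower bounds in Eq. (9). In this section, primes denote derivatives in $s$, and we normalize $\Psi_0(0)=2$ and $\Psi_1'(0)=2q$.

*Step 1: a trial function.* Put

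$$
A=e^s\prod_{k\ge2}\Big(1+\frac s{\omega_k}\Big)^{-1/2},\qquad \tilde v=\frac{A'}A,
$$

$$
\gamma=1-\sum_{k\ge2}\frac{\omega_k}{2(a_k-t)},\qquad m=e^{2s}\prod_{k\ge2}\left|\frac{\omega_k-s}{\omega_k+s}\right|^{1/2}.
$$

Then $2\tilde v+B=2\gamma$, and $m'/m=2\gamma$ for real $s\geq0$. For $\operatorname{Re}s\ge0$, we have $|\tilde v|\le2$ and $|\tilde v'|\le\sigma/2$. For $\operatorname{Re}t\le0$, we have $q\le|\gamma|\le2$.

The function $\tilde v^2+B\tilde v=\gamma^2-B^2/4$ is rational in $t$, and its double poles cancel. For either $\Psi=\Psi_0$ or $\Psi=\Psi_1$, the function

$$
D=tR-\gamma^2+B^2/4
$$

is therefore admissible. With $u=\Psi/A$, $v=\Psi'/\Psi$ and $\epsilon=v-\tilde v$, Eq. (5) gives

$$
(mu')'=m(D-\tilde v')u,\qquad \epsilon(2\gamma+\epsilon)=D-v'.
\tag{11}
$$

Integrate the first equation over $J_j=(\omega_j,\omega_{j+1})$. For $j\ge2$, there is no boundary term, so $D=\tilde v'$ somewhere in $J_j$.

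For $j=1$, the boundary term has modulus $|u'(0)|=2q$. Lemma 2 gives $\Psi\ge2q$ for $s\ge1$. Also, $m/A\ge e^{qs-\sigma s^2/2}\ge e^{qs/2}$ for $0\le s\le\omega_2/2$. Hence $\int_{J_1}mu\ge ce^{q\omega_2/4}\ge c'/\sigma$, and $|D|\le C\sigma$ somewhere in $J_1$. Lemma 3 now yields

$$
|D|\le C\sigma\qquad(\operatorname{Re}t\le0).
\tag{12}
$$

*Step 2: continuation to the real axis.* By Lemma 2, $\epsilon$ is analytic in $\operatorname{Re}s>0$ and tends to zero at infinity in closed subsectors. The product formula also gives $|v'|\le\operatorname{Re}v/\operatorname{Re}s$. On the rays $\arg s=\pm\pi/3$, Eqs. (11) and (12) therefore imply

$$
|\epsilon|\,|2\gamma+\epsilon|\le C\sigma+\frac{4+2|\epsilon|}{|s|}.
$$

For $|s|$ above a constant, this excludes $|\epsilon|=q$. By continuity from infinity, $|\epsilon|<q$ there, and hence $|\epsilon|\le C(\sigma+1/|s|)$. For smaller $|s|$, the same inequality gives $|\epsilon|\le C/|s|$.

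The function $s\epsilon/(1+\sigma s)$ is regular at zero. Applying the maximum principle to it extends the bound $|\epsilon|\le C(\sigma+1/|s|)$ to the sector $|\arg s|\le\pi/3$. Cauchy's estimate then gives

$$
|\epsilon'|\le C(\sigma+1/|s|)/|s|\qquad(|\arg s|\le\pi/4).
$$

Inserting $v'=\tilde v'+\epsilon'$ in Eq. (11), we get $|\epsilon|\le C(\sigma+|s|^{-2})$ on the rays $\arg s=\pm\pi/4$. The maximum principle for $s^2\epsilon/(1+\sqrt\sigma s)^2$ yields

$$
|\epsilon(s)|\le C(\sigma+s^{-2})\qquad(s>0).
\tag{13}
$$

*Step 3: normalization.* The preceding bounds and Eq. (11) give $D=o(1)$ on the right half of the circle $|t|=a_2/4$. Eq. (12) covers the left half, so $D=o(1)$ throughout the disc.

On bounded intervals of $s$, we therefore have $B\to0$ and $tR-q^2\to0$. Eq. (5) then gives $\Psi_0=2\cosh qs+o(1)$ and $\Psi_1=2\sinh qs+o(1)$ there, while $A=e^{qs}+o(1)$.

For fixed $L$, Eq. (13) bounds the variation of $\log u_i$ on $[L,\omega_2]$ by $C(\omega_2\sigma+1/L)$. Taking $L$ large, we conclude that $u_0$ and $u_1$ are bounded on $[0,\omega_2]$ and tend uniformly to one on $[\omega_2/2,\omega_2]$.

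*Step 4: the product $\Pi$.* Define the positive weight $n=mu_0u_1/|t-a_2|$. The Wronskian $m(u_1'u_0-u_0'u_1)$ equals $4q$ at zero and vanishes at $\omega_2,\dots,\omega_N$. Eqs. (8) and (11) give the exact identities

$$
G\int_{J_1}n\Pi\,ds=4q,\qquad \int_{J_j}n\Pi\,ds=0\quad(j\ge2).
\tag{14}
$$

Let $\gamma_3$ and $m_3$ be $\gamma$ and $m$ with the index $k=2$ omitted, so that $m_3'/m_3=2\gamma_3$. For $0\le s\le\omega_2+2\sqrt{\omega_2}$, Eq. (9) gives

$$
\gamma_3=q+\frac1{2\omega_2}-\sum_{k\ge3}\frac{t}{2\omega_k(a_k-t)}=q+O(\omega_2\sigma).
\tag{15}
$$

We can write

$$
n=|s-\omega_2|^{-1/2}\,n_0,\qquad n_0=(s+\omega_2)^{-3/2}m_3u_0u_1.
\tag{16}
$$

By Eq. (13), $n'/n=2\gamma_3+o(1)$ uniformly for $s\ge s_*=\omega_2+\sqrt{\omega_2}$. We claim that

$$
\int_{J_j}n\gamma_3\,ds=o(1)\int_{J_j}n\,ds\qquad\text{uniformly in }j\ge2.
\tag{17}
$$

For $j\ge3$, this holds because $n$ vanishes at both ends of $J_j$. For $j=2$, integrating $n'$ over $(s_*,\omega_3)$ leaves an extra error of at most

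$$
n(s_*)+2\int_{\omega_2}^{s_*}n\,ds\le C\omega_2^{1/4}n_0(s_*).
$$

By Eq. (15), $n_0'/n_0\ge q$ on $[\omega_2,\omega_2+2\sqrt{\omega_2}]$. This justifies the last bound and also gives $\int_{J_2}n\ge c\,\omega_2^{-1/4}e^{q\sqrt{\omega_2}}n_0(s_*)$. The extra error is thus negligible.

By Eqs. (14) and (17), every $J_j$ with $j\ge2$ contains a point where $\Pi-\gamma_3=o(1)$, uniformly in $j$. The function $\Pi-\gamma_3$ is admissible for the shorter list $a_2,\dots,a_N$. Lemma 3 for that list, together with Eq. (15), gives $\Pi=q+o(1)$ uniformly on $[0,a_2]$.

*Step 5: the gap.* On $J_1$, we have $m_3'/m_3=2q+o(1)$. Use Eq. (16), Step 3 and dominated convergence in the variable $\omega_2-s$. The result is

$$
\int_{J_1}n\Pi\,ds=(1+o(1))\,q\,(2\omega_2)^{-3/2}\,m_3(\omega_2)\sqrt{\frac\pi{2q}}.
$$

Substitution into Eq. (14) proves Eq. (10). Finally, Eq. (15) gives $\log m_3(\omega_2)=(2q+o(1))\omega_2$, which proves the last claim. ∎

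## IV. Paramagnetic phase

Define $\Omega>0$, $\Omega_k$ and $\Lambda\in(0,1]$ by

$$
\Omega_k=\sqrt{a_k+\Omega^2},\qquad \sum_{k=1}^N\frac1{2\Omega_k}=1,\qquad \Lambda=\sum_{k=1}^N\frac{\Omega^2}{2\Omega_k^3}.
\tag{18}
$$

The middle equation is the averaged spherical constraint of Ref. [4], in our units. It predicts $G=2\Omega$.

**Theorem 2.** *There is a universal constant $C$ with the following property. For any $N\ge3$ and $0=a_1\le\dots\le a_N$, if $\eta=\Lambda^{-2}\Omega^{-1/2}\le1/C$, then*

$$
\left|\frac G{2\Omega}-1\right|\le C\eta.
$$

*Proof.* By continuity, we may assume distinct couplings. Primes now denote derivatives in $t$. Put $w=\Psi_0'/\Psi_0$ and $\delta=\Lambda\eta$. For $\zeta>0$, define $s_\zeta=\sqrt{t+\zeta}$, $\Omega_{k,\zeta}=\sqrt{a_k+\zeta}$ and

$$
w_\zeta=\sum_k\frac1{4\Omega_{k,\zeta}(s_\zeta+\Omega_{k,\zeta})},\qquad
\Gamma_\zeta=\sum_k\frac1{2\Omega_{k,\zeta}(t-a_k)}.
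$$

Direct calculation gives

$$
2w_\zeta+U=s_\zeta\Gamma_\zeta,\qquad \partial_\zeta w_\zeta=-\frac1{8s_\zeta}\sum_k\Omega_{k,\zeta}^{-3}.
\tag{19}
$$

In this section, $s$, $\Gamma$ and $\tilde w$ denote these functions at $\zeta=\Omega^2$. We have $|\tilde w|\le1/(2|s|)$ for $\operatorname{Re}t\ge0$, and $-1/(4s^3)\le\tilde w'<0$ for $t\ge0$.

*Step 1: the ground state.* The function $D=t(R_0-s^2\Gamma^2+U^2)$ is admissible, because the double poles again cancel. With $\epsilon=w-\tilde w$, Eq. (4) becomes

$$
\epsilon(s\Gamma+\epsilon)=\frac D{4t}-w'.
\tag{20}
$$

For the weight $n=|P|^{1/2}\Psi_0\exp\int\tilde w$, this reads $(n\epsilon)'=n[D/(4t)-\tilde w']$. The weight vanishes at every $a_k$. Hence each interval $(a_j,a_{j+1})$ contains a point where $D=4t\tilde w'\in[-1/\Omega,0)$.

Eq. (7) gives $D(0)<0$. Since $D(0)=2\epsilon(0)$, we obtain $w(0)\le\tilde w(0)\le1/(2\Omega)$. Lemma 2 then gives $|w|\le1/(2\Omega)$ and $|w'|\le1/(2\Omega|t|)$ for $\operatorname{Re}t\ge0$.

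On the imaginary axis, put $\mathcal E=s\epsilon$ and $x=|t|/|s|^2$. The terms of $\Gamma$ lie in one quadrant, and $|t-a_k|\le|s|^2\Omega_k^2/\Omega^2$. Together with Lemma 3 and Eq. (20), this gives

$$
|s^2\Gamma|\ge\frac\Lambda2,\qquad |\mathcal E|\,|s^2\Gamma+\mathcal E|\le\frac1{\Omega x}.
$$

If $x>16\delta^2$, these inequalities exclude $|\mathcal E|=\Lambda/4$. Since $x$ increases with $|t|$ and $\mathcal E\to0$ at infinity, we get $|\mathcal E|<\Lambda/4$, and hence $x|\mathcal E|\le4\delta^2$. If $x\le16\delta^2$, then $|s|\le2\Omega$ and $|\mathcal E|\le2$.

Thus $|t\mathcal E/s^2|\le32\delta^2$ on the imaginary axis. By the maximum principle, the same holds for $t>0$. For $t\ge t_0=\delta\Omega^2$, this gives $|\mathcal E|\le64\delta$. For $0\le t\le t_0$, the decreasing functions $w$ and $\tilde w$ both lie between $\min\{w(t_0),\tilde w(t_0)\}$ and $\tilde w(0)$. That interval has length $O(\delta/\Omega)$. Therefore $|w-\tilde w|\le C\delta/s$ for all $t\ge0$.

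Choose $\zeta_\pm=\Omega^2(1\pm C'\eta)$ with a sufficiently large universal $C'$. For small $\eta$, Eq. (19) yields

$$
w_{\zeta_+}+\delta/s\le w\le w_{\zeta_-}-\delta/s\qquad(t\ge0).
\tag{21}
$$

*Step 2: the first excited state.* For $\zeta=\zeta_\pm$, take

$$
\tilde\Psi=\Psi_0\left(\frac{s_\zeta-\sqrt\zeta}{s_\zeta+\sqrt\zeta}\right)^{1/2},\qquad \phi=\frac{\sqrt\zeta}{2s_\zeta},
$$

so that $\tilde\Psi'/\tilde\Psi=w+\phi/t$. Eq. (19) gives

$$
4t\,\frac{\tilde\Psi''+U\tilde\Psi'}{\tilde\Psi}=tR_0+\sum_{k\ge2}\frac{\sqrt\zeta}{\Omega_{k,\zeta}(t-a_k)}+4Q,
$$

$$
Q=2\phi(w-w_\zeta)+\phi'+\frac{(\phi-\frac12)^2}t.
$$

Each of the last two terms of $Q$ has modulus at most $1/(4s_\zeta^2)$. By Eq. (21), the first has modulus at least $\Omega\delta/(2s_\zeta^2)$, and $\Omega\delta\ge1/\eta>1$. Thus $Q>0$ for $\zeta_+$ and $Q<0$ for $\zeta_-$.

The Wronskian of $\Psi_1$ and $\tilde\Psi$, multiplied by $|P|^{1/2}$, vanishes at every $a_k$, including $a_1$. Consequently, the admissible function

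$$
t(R_1-R_0)-\sum_{k\ge2}\frac{\sqrt\zeta}{\Omega_{k,\zeta}(t-a_k)}
$$

equals $4Q$ at a point of every interval. The last assertion of Lemma 3 gives

$$
\sum_{k\ge2}\frac{\sqrt{\zeta_-}}{\Omega_{k,\zeta_-}}<G<\sum_{k\ge2}\frac{\sqrt{\zeta_+}}{\Omega_{k,\zeta_+}}.
$$

By Eq. (18), both sums equal $(2\Omega-1)(1+O(\eta))$. Since $1/\Omega\le\eta^2$, the theorem follows. ∎

## V. SAT-UNSAT transition

We return to the random model and first take $M=N+d$, with $d$ a fixed integer. We use three known results.

1. For $d\ge0$, any fixed number of the lowest values $N^2\lambda_k$ converge jointly in law to hard-edge points $0<b_1<b_2<\cdots$ [17]. The spacing $b_2-b_1$ has a density [18]. For $d<0$, transposition gives $|d|$ zeros followed by the points for $|d|$.
2. For $d=0$, one has $\mathbb P(N\sqrt{\lambda_k}\le ck)\le(Cc)^{k^2}$ for all $k$ and $c>0$ [19].
3. For $d=0$ and every $\varepsilon>0$, rigidity [20] gives, with probability tending to one and uniformly in $x\ge0$,

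$$
\#\{k:\sqrt{\lambda_k}\le x\}=\frac N\pi\int_0^{\min(x,2)}\sqrt{4-u^2}\,du+O(N^\varepsilon).
\tag{22}
$$

Changing $M$ by $d$ changes the counting function by at most $|d|$. Thus Eq. (22) holds for every fixed $d$. For $d\ge-1$, the first two results also give

$$
N\sqrt{\lambda_k-\lambda_1}\ge ck\qquad(2\le k\le N),
\tag{23}
$$

with probability as close to one as we wish, provided that $c$ is small and $N$ is large.

**Theorem 3.** *Fix $d\in\mathbb Z$ and $\theta>0$. Let $M=N+d$ and $\hbar=\pi\theta/\log N$. Then Eq. (1) holds as $N\to\infty$. For $\theta>1$, more precisely,*

$$
\Delta=\Big(\frac8e+o(1)\Big)\hbar\,e^{-\pi/\hbar}\qquad\text{in probability}.
\tag{24}
$$

*For $\theta<1$, the exponent $z$ equals one if $d\le-2$. If $d\ge-1$, it is nonconstant and almost surely larger than one. For $d=-1$, its law is*

$$
\mathbb P(z>1+x)=\exp\left[-\frac{\pi^2\theta^2x^2}{8(1-\theta)^2}\right],\qquad x\ge0.
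\tag{25}
$$

*Proof.* Integration by parts in Eq. (22), together with the tightness of $N^2\lambda_1$, gives

$$
F(\kappa):=\frac1N\sum_k\frac1{2\sqrt{\lambda_k-\lambda_1+\kappa^2}}=\frac1\pi\log\frac8{e\kappa}+o(1)
\tag{26}
$$

in probability, uniformly for $N^{-1+\varepsilon}\le\kappa\le N^{-\varepsilon}$.

Suppose first that $\theta>1$. Eq. (18) says that $\Omega=N\kappa/\hbar$, where $\hbar F(\kappa)=1$. Since $F$ is decreasing, Eq. (26) gives $\kappa=(8/e+o(1))N^{-1/\theta}$. By Eq. (22), at least $cN\kappa$ indices satisfy $a_k\le\Omega^2$, so $\Lambda\ge c'\hbar$. Hence $\eta\to0$. Theorem 2 gives $\Delta=(1+o(1))\hbar\kappa$, which is Eq. (24).

Next, suppose that $\theta<1$ and $d\ge-1$. By Eq. (23), $\omega_2\sigma=O(\hbar)$ in probability. The ratio $\omega_3/\omega_2$ converges in law to a variable larger than one. To find $q$, take $\kappa=N^{-1+\varepsilon}$ and compare

$$
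1-q=\frac\hbar N\sum_{k\ge2}\frac1{2\sqrt{\lambda_k-\lambda_1}}
$$

with $\hbar F(\kappa)=(1-\varepsilon)\theta+o(1)$. Termwise comparison gives $1-q\ge\hbar F(\kappa)-o(1)$. On the event (23), the terms with $k>N^{2\varepsilon}$ agree up to a factor $1+o(1)$, and the remaining terms contribute at most $\pi\theta\varepsilon/c$. Letting $\varepsilon\to0$ shows that $q\to1-\theta$ in probability.

Theorem 1 therefore applies on events of probability arbitrarily close to one. Thus Eq. (10) holds in probability, and

$$
-\frac{\log G}{\log N}=(1+o(1))\,\frac{2(1-\theta)}{\pi\theta}\,N\sqrt{\lambda_2-\lambda_1}.
$$

Together with Eq. (2), this proves Eq. (1) in this case.

By Lemma 4, $G$ is nondecreasing in $\theta$. For $\theta=1$ and $d\ge-1$, comparison with values of $\theta$ on both sides gives $\log G/\log N\to0$ in probability.

For $d\le-2$, the kernel of $W$ has dimension $|d|\ge2$. A state odd in $y_1$ contains only nonzero angular momenta in this kernel. Its centrifugal energy is at least $|d|-1$, so $G\ge1$ by Lemma 1. Comparison with $\theta\downarrow1$ then gives $\log G/\log N\to0$ for every $\theta\le1$.

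Finally, let $d=-1$. The nonzero eigenvalues $l_i$ of $NW$ have density proportional to $\prod_{i<j}|l_i-l_j|\,e^{-\sum_il_i/2}$ on $(0,\infty)^{N-1}$ [18]. Translating all the $l_i$ gives $\mathbb P(N^2\lambda_2>b)=e^{-(1-1/N)b/2}$. Since $b_1=0$, Eq. (25) follows. ∎

For comparison, we now keep $\hbar$ fixed and let $M/N\to\alpha\in(0,\infty)$. Let $\rho$ be the Marchenko–Pastur law, and let $\lambda_{\min}$ be the lowest point of its support. Following Ref. [4], define

$$
\frac1{\hbar_c}=\frac12\int\frac{\rho(d\lambda)}{\sqrt{\lambda-\lambda_{\min}}},
$$

so that $\hbar_c=0$ for $\alpha\le1$.

**Theorem 4.** *If $\hbar>\hbar_c$, then $\Delta\to\hbar\sqrt{\lambda_{\min}-\mu}$ in probability, where $\mu<\lambda_{\min}$ solves $\frac\hbar2\int(\lambda-\mu)^{-1/2}\rho(d\lambda)=1$. If $\alpha>1$ and $0<\hbar<\hbar_c$, then*

$$
-\frac{\log\Delta}{N^{2/3}}\Longrightarrow2\Big(\frac1\hbar-\frac1{\hbar_c}\Big)\frac{(\sqrt\alpha-1)^{2/3}}{\alpha^{1/12}}\sqrt{\mathfrak a_1-\mathfrak a_2},
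$$

*where $\mathfrak a_1>\mathfrak a_2>\cdots$ are the points of the GOE Airy point process.*

*Proof.* In the first case, the Marchenko–Pastur law and $\lambda_1\to\lambda_{\min}$ give $\hbar\Omega/N\to\sqrt{\lambda_{\min}-\mu}$. They also show that $\Lambda$ has a positive limit. Theorem 2 applies.

In the second case, for any fixed set of indices, the spacings $N^{2/3}(\lambda_k-\lambda_1)$ converge jointly in law to $(\sqrt\alpha-1)^{4/3}\alpha^{-1/6}(\mathfrak a_1-\mathfrak a_k)$ [21]. Rigidity [22] gives $\lambda_k-\lambda_1\ge c(k/N)^{2/3}$ for all $k\ge N^{1/10}$, with probability tending to one. Bounding the other spacings below by $\lambda_2-\lambda_1$, we find that $N^{-1}\sum_{k\ge2}(\lambda_k-\lambda_1)^{-1}$ is tight.

It follows that $\omega_2\sigma=O(N^{-1/3})$ in probability. By uniform integrability, it also follows that $q\to1-\hbar/\hbar_c$. Theorem 1 gives the result. ∎

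## VI. Summary and discussions

We determined the gap of the quantum linearized perceptron with an exact spherical constraint. In the paramagnetic phase, the averaged constraint of Ref. [4] gives the correct gap to leading order. In the spin-glass phase, it does not. There Eq. (18) gives $1/2\le\Omega\le1/(2q)$, and so predicts a gap of order $\hbar^2/N$, whereas the true gap is set by tunnelling.

At the threshold, the tunnelling action is of order $\log N$, and its sample fluctuations become fluctuations of the exponent. A single constraint switches this effect on. For $\theta<1$, the exponent is one when $M=N-2$ and the solutions form a circle. It has the law (25) when $M=N-1$ and only two solutions remain.

Several points are not settled here:

- Theorem 4 excludes $\hbar=\hbar_c$ for $\alpha>1$. At $\theta=1$, Theorem 3 gives the exponent but no scaling function.
- The first excited state is odd under $\boldsymbol x\to-\boldsymbol x$. Quantum annealing that preserves this symmetry is governed by the gap within the even sector, which we have not computed.
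- Ref. [4] notes that its gap does not appear in the semiclassical treatment of the perceptron in Ref. [2]. A gap of the form (24) is invisible at every order in $\hbar$, which may explain the difference. Deciding this would require an analysis of the model with inequality constraints.
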